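\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\FF}{\mathcal F}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Almost sure residual rates at the query points for stochastic
monotone inclusions: the optimal exponents $1/2$, $3/8$ and $1/3$}
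\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sum of a maximally monotone operator and a cocoercive operator,
the latter being known through unbiased samples of bounded variance. Assuming
that a zero exists, we determine how fast the forward-backward residual can
vanish, almost surely, along the whole sequence of sampled points. The answer
depends on the dimension. Among all adaptive randomized procedures, the optimal
exponent is $1/2$ on the line, $3/8$ in the plane, and $1/3$ in every separable
Hilbert space of dimension at least three. These rates are attained up to a
factor $\log^3n$, where $n$ is the number of samples. No larger exponent can be
guaranteed, even for smooth convex minimization with Gaussian noise and with
constants depending on the problem and on the sample path. The exponents are the
same if the sampled operator is only monotone and Lipschitz continuous.
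\end{abstract}

\section{Introduction}
Composite minimization, variational inequalities and coupled primal-dual systems
can all be written as an inclusion $0\in Ax+Bx$, with $A$ maximally monotone and
$B$ cocoercive or Lipschitz continuous \cite{BC}. In the cocoercive case the basic
method is forward-backward splitting, of which inertial \cite{AA,LP} and stochastic
\cite{CP15} versions are available. Rosasco, Villa and V\~u \cite{RVV} combined the
two features. They proved almost sure weak convergence of the iterates when the
error variances and the inertial parameters are summable and the increments are bounded.

In \cite{RVV}, as in the method of Robbins and Monro \cite{RM}, the points at which
$B$ is sampled themselves converge. This matters when a sample can only be
obtained by operating a system, or by playing an action, at the point in question.
Quantitative results are now known in two settings. If only an output at a
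prescribed time $n$ is assessed, its expected residual can be made of order
$n^{-1/2}$ up to logarithms \cite{CL,LK,YJ}, and this exponent is optimal
\cite{FS}. If every iterate is assessed, Kim and Alacaoglu \cite{KA} obtain
$O(n^{-1/4})$ in root mean square. Our aim is to find the best rate that can
accompany an almost sure convergence theorem, for the following problem.

\begin{problem}\label{prob}
Let $\HH$ be a real separable Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$,
let $\beta>0$, and let $\gamma\in\left]0,2\beta\right]$. Let $A\colon\HH\to2^\HH$ be
maximally monotone and let $B\colon\HH\to\HH$ be $\beta$-cocoercive. Assume that the
set $\mathcal P$ of zeros of $A+B$ is nonempty, and put
\begin{equation}\label{e:R}
T=J_{\gamma A}\circ(\Id-\gamma B),\qquad R=\Id-T.
\end{equation}
A \emph{procedure} knows $A$, $\beta$ and $\gamma$. At time $n\geq1$ it selects a
\emph{query point} $q_n$ and receives an answer $r_n$. The point $q_n$ is measurable with
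respect to the $\sigma$-algebra $\FF_n$ generated by a random seed and
$r_1,\dots,r_{n-1}$, and, for some unknown $\sigma<+\infty$,
\begin{equation}\label{e:oracle}
\E[r_n|\FF_n]=Bq_n,\qquad \E[\|r_n-Bq_n\|^2|\FF_n]\leq\sigma^2 .
\end{equation}
A point may be queried repeatedly, and every query is counted. Determine the
supremum of the numbers $\rho$ for which a single procedure achieves
$\|Rq_n\|=O(n^{-\rho})$ almost surely on every instance. The implied constant may
depend on the instance and on the sample path.
\end{problem}

We prove that this supremum equals
\begin{equation}\label{e:rho}
\rho_d=\begin{cases}1/2&\text{if }d=1,\\ 3/8&\text{if }d=2,\\
1/3&\text{if }3\leq d\leq\infty.\end{cases}
\end{equation}
Thus the statistical rate is lost as soon as there are two variables, and convex
minimization in three variables has the same exponent as a general inclusion in
a Hilbert space. The core of the paper consists of the two planar bounds and the
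lower bound in dimension three.

An informal explanation is as follows. Suppose that $A=0$, that $B$ nearly
vanishes on a ball, and that the tolerated residual is $\delta$. A tiny tilt,
detectable only much later, may place the solution anywhere on the sphere, so the
sphere must be explored beforehand. Moving into unexplored territory costs
$\delta^{-3}$ samples per unit length, because $B$ may start to grow at any
place. In dimension three, each refinement of the exploration requires a total
length of order one, whence $n\gtrsim\delta^{-3}$. In the plane, an undetected
slope $n^{-1/2}$ can hide a wedge-shaped wall between two explored points. The
required length is then of order $n^{-1/2}/\delta$, whence $n\gtrsim\delta^{-8/3}$.

Section~\ref{s:pre} collects notation and three standard tools. In
Section~\ref{s:main} we state the main theorem and analyze an inertial
forward-backward algorithm which supplies the upper bound for $d\geq3$.
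Section~\ref{s:plane} treats the line and the plane, and Section~\ref{s:low}
contains the lower bounds. Lipschitzian operators and systems with parallel sums
are covered in Section~\ref{s:app}.

\section{Notation, background and preliminary results}\label{s:pre}
The scalar product of $\HH$ is $\scal\cdot\cdot$, its closed unit ball is
$\mathbb B$, and $P_C$ is the projector onto a closed convex set $C$. The
resolvent of $A$ is $J_A=(\Id+A)^{-1}$. An operator $B$ is $\beta$-cocoercive if
$\scal{Bx-By}{x-y}\geq\beta\|Bx-By\|^2$ for all $x,y$, and firmly nonexpansive if
this holds with $\beta=1$. We use the following facts from \cite{BC}. In
Problem~\ref{prob}, $T$ is nonexpansive, its fixed point set is the closed convex
set $\mathcal P$, and $R/2$ is firmly nonexpansive. If $Rw_k\to0$, all weak cluster
points of $(w_k)$ lie in $\mathcal P$. A nonexpansive gradient of a convex function
is firmly nonexpansive, and $P_C$ and $\Id-P_C$ are such gradients.

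The first tool is the median-of-means estimator \cite{NY,HS}.

\begin{lemma}\label{l:mom}
Starting at a stopping time, query a point $x$ in $m$ consecutive blocks of $b$
queries, and form the $m$ block means. Among them, let $\widehat r$ be the center
of a smallest closed ball containing more than half of them. Then, conditionally
on the past, $\|\widehat r-Bx\|\leq12\sigma/\sqrt b$ with probability at least $1-2^{-m}$.
\end{lemma}
\begin{proof}
Put $a=4\sigma/\sqrt b$, and call a block mean good if it is within $a$ of $Bx$.
Given the preceding blocks, a mean is bad with probability at most $1/16$. Hence
at least half are bad with probability at most $2^m16^{-m/2}=2^{-m}$. Otherwise
the selected ball has radius at most $2a$ and contains a good mean.
\end{proof}

The second tool is binary search with errors.

\begin{lemma}\label{l:bis}
Let $g$ be a nondecreasing function on a finite ordered set $F$, which can be
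measured with error at most $\epsilon>0$. With $O(\log(2+|F|))$ measurements one can
do either of the following.
\begin{enumerate}
\item Given $b\in\RR$, split $F$ into an initial part $F^-$, on which
$g\leq b+\epsilon$, and a final part $F^+$, on which $g\geq b-\epsilon$. The last
point of $F^-$ and the first point of $F^+$, when they exist, are among the
measured points. We call them the pivots.
\item Given $a>0$, find $F'$ with $\{|g|\leq a\}\subset F'\subset\{|g|\leq a+3\epsilon\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), bisect according to whether the measured value is less than $b$. For (ii),
apply (i) with $b=\pm(a+2\epsilon)$.
\end{proof}

The third tool follows from the chain rule for relative entropy and Pinsker's
inequality \cite[Chapter~2]{Tsy}.

\begin{lemma}\label{l:kl}
Under $\PP$ and $\PP'$, let the seed have the same law, and let $r_n$ have the
conditional laws $\mathcal N(b_n,\sigma^2\Id)$ and $\mathcal N(b'_n,\sigma^2\Id)$ on
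$\RR^d$, where $b_n$ and $b_n'$ are $\FF_n$-measurable. Then, for every
$\mathcal E\in\FF_{N+1}$,
\[
|\PP(\mathcal E)-\PP'(\mathcal E)|\leq\frac1{2\sigma}
\Big(\E_{\PP}\sum_{n\leq N}\|b_n-b'_n\|^2\Big)^{1/2}.
\]
\end{lemma}

\section{Main results}\label{s:main}

\begin{theorem}\label{t:main}
In the setting of Problem~\ref{prob}, let $\rho_d$ be given by \eqref{e:rho}.
\begin{enumerate}
\item There is a procedure, using no bound on $\sigma$ or on the solutions, such
that on every instance $\|Rq_n\|=O(n^{-\rho_d}\log^3n)$ a.s.
\item Let $\rho>\rho_d$. For every procedure there is an instance on which
$\limsup_n n^\rho\|Rq_n\|=+\infty$ with positive probability. In this instance
$A=0$, $B$ is the gradient of a convex function, and the errors $r_n-Bq_n$ are
independent and identically distributed Gaussian vectors in a subspace of
dimension $\min\{d,3\}$.
\end{enumerate}
\end{theorem}

For $d\geq3$, assertion (i) is obtained from an inertial method whose inertial
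term involves all past increments, with negative coefficients.

\begin{algorithm}\label{a:in}
Let $x_0\in\HH$, $m_k=\lceil2\log_2(k+2)\rceil$ and $b_k=(k+1)^2m_k$. Iterate
\begin{equation}\label{e:alg}
(\forall k\in\NN)\quad\left\lfloor\begin{array}{l}
w_k=x_k-\displaystyle\sum_{j=1}^k\frac{x_{k+1-j}-x_{k-j}}{j+1}\\
\widehat r_k=\text{the estimate of $Bw_k$ in Lemma~\ref{l:mom}, with }(m,b)=(m_k,b_k)\\[1mm]
x_{k+1}=J_{\gamma A}(w_k-\gamma\widehat r_k).
\end{array}\right.
\end{equation}
\end{algorithm}

\begin{theorem}\label{t:in}
In Problem~\ref{prob}, for any $d$, the query points of Algorithm~\ref{a:in} satisfy
the following a.s.
\begin{enumerate}
\item $\|Rq_n\|=O(n^{-1/3}\log^{8/3}n)$.
\item $q_n\to P_{\mathcal P}x_0$ strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $x_{k+1}=Tw_k+e_k$. By Lemma~\ref{l:mom} and the Borel--Cantelli lemma,
$(k+1)\|e_k\|\to0$ a.s. We fix such a path and use nothing else about the errors. Set
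\[
p=P_{\mathcal P}x_0,\quad E=\sup_k(k+1)\|e_k\|,\quad M=\|x_0-p\|+E,\quad
\pi_j=\frac1{(j+1)(j+2)},
\]
and $x_k=x_0$ for $k<0$. Then
\begin{equation}\label{e:mann}
w_k=\sum_{j\geq0}\pi_jx_{k-j}=\frac{x_0}{k+1}+\sum_{j<k}\pi_jx_{k-j},
\qquad\sum_{j\geq0}\pi_j=1,
\end{equation}
and induction gives $\|x_k-p\|\leq M$ for every $k$.

(i): Fix $N\geq2$, and put $\Lambda=12\log N$, $I=\lceil\log_2N\rceil$ and
$c_i=4M\Lambda+36E(I-i)$. We show by induction on $k\in\{1,\dots,N\}$ that
\begin{equation}\label{e:bar}
\|x_k-x_{k-h}\|\leq\psi_i(k):=\frac{c_ih}{k+\Lambda h}\qquad(h=2^i,\ 0\leq i\leq I).
\end{equation}
If $k\leq\Lambda h$, this holds because $\psi_i(k)\geq2M$. Consider an index
$k+1\leq N$ with $k+1>\Lambda h$. Then $i<I$, $k\geq8h$, and
$K:=k+1+\Lambda h\leq2(k+1)$, so that $\|e_k\|+\|e_{k-h}\|\leq6E/K$. In the sum
\[
w_k-w_{k-h}=\sum_{j<k}\pi_j(x_{k-j}-x_{k-j-h}),
\]
take, for each $j<h$, the weight $\pi_{j+h}\leq\pi_j$ from the terms $j$ and $j+h$,
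and merge these two parts into $\pi_{j+h}(x_{k-j}-x_{k-j-2h})$. Since $T$ is
nonexpansive and $\psi_i$ is decreasing, the induction hypothesis yields
\begin{equation}\label{e:step}
\|x_{k+1}-x_{k+1-h}\|\leq\sum_{j<k}\pi_j\psi_i(k-j)
-\sum_{j<h}\pi_{j+h}(2\psi_i-\psi_{i+1})(k-j)+\frac{6E}K .
\end{equation}
The first sum is at most
\[
\frac{c_ih}K\bigg(1+\frac1{K+1}\sum_{j<k}\Big(\frac1{j+2}+\frac1{K-j-1}\Big)\bigg)
\leq\frac{c_ih}K+\frac{2c_ih\log N}{K^2}.
\]
Moreover $\sum_{j<h}\pi_{j+h}\geq1/(6h)$ and, for $1\leq s\leq k$,
\[
(2\psi_i-\psi_{i+1})(s)=\frac{2c_i\Lambda h^2}{(s+\Lambda h)(s+2\Lambda h)}
+\frac{72Eh}{s+2\Lambda h}\geq\frac{c_i\Lambda h^2}{K^2}+\frac{36Eh}K .
\]
Hence the right-hand side of \eqref{e:step} is at most $c_ih/K=\psi_i(k+1)$, which
proves \eqref{e:bar}. Taking $i=0$ and $N=k+2$, we obtain from \eqref{e:alg}
\begin{equation}\label{e:res}
\|Rw_k\|\leq\|e_k\|+\sum_{j=0}^k\frac{c_0}{(j+1)(k+1-j)}=O\Big(\frac{\log^2k}k\Big).
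\end{equation}
If the $n$th query is made at iteration $k$, then $k\leq n=O(k^3\log^2k)$, and (i) follows.

(ii): Put $s_k=\|x_k-p\|^2$. Using \eqref{e:mann}, convexity, and twice the
inequality $\|a+b\|^2\leq\|a\|^2+2\scal b{a+b}$, we get
\[
s_{k+1}\leq\sum_{j<k}\pi_js_{k-j}+\frac{a_k}{k+1},\qquad
a_k=2\scal{x_0-p}{w_k-p}+2M(k+1)\|e_k\|.
\]
By \eqref{e:res}, the weak cluster points of $(w_k)$ lie in $\mathcal P$, so
$\limsup a_k\leq0$. Let $\epsilon>0$. Only finitely many of the numbers
$g_k=(a_k-\epsilon)_+/(k+1)$ are nonzero. By induction,
$s_{k+1}-\epsilon\leq\sum_{l\leq k}u_{k-l}g_l$, where $u_0=1$ and
$u_k=\sum_{j<k}\pi_ju_{k-1-j}$. The renewal sequence of a distribution with infinite
mean tends to zero \cite[Chapter~XIII]{Fel}, so $u_k\to0$. Thus $x_k\to p$, and
$w_k\to p$ by \eqref{e:mann}.
\end{proof}

\begin{remark}
We indicate the related results and the origin of the ideas that we use.
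\begin{enumerate}
\item The bound $O(n^{-1/4})$ of \cite{KA} concerns a method without batches, for
monotone Lipschitz operators, and allows the variance to grow. The same paper
obtains $O(n^{-1/2})$ in expectation when one sample of a mean-square Lipschitz
random operator can be evaluated at two points. That oracle is stronger than \eqref{e:oracle}.
\item Rates for stochastic Krasnosel'ski\u\i--Mann iterations are studied in
\cite{BrC24,TCS}, and almost sure rates for stochastic gradient methods in
\cite{SGD,LY,OPW}. These works concern particular recursions, whereas
Theorem~\ref{t:main}(ii) concerns all procedures.
\item By \eqref{e:mann}, Algorithm~\ref{a:in} is a mean value iteration \cite{Mann}
which contains Halpern's anchor \cite{Hal}, and the proof of
Theorem~\ref{t:in}(ii) adapts the usual argument for Halpern's iteration. The
regrouping of weights in \eqref{e:step} is a coupling argument in the spirit of
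\cite{BrC18,LW}.
\item The cost of approaching an unknown threshold without overshooting also
appears in bandit problems with monotone actions \cite{Chen}. Bisection methods
for planar fixed point problems appear in \cite{SS}.
\item We do not determine the optimal logarithmic factors. For the procedures of
Section~\ref{s:plane}, we bound the residuals and the number of samples. We make no
claim about their arithmetic cost or about convergence of their query points to a
single solution.
\end{enumerate}
\end{remark}

\section{Optimal procedures on the line and in the plane}\label{s:plane}
The procedures work in stages. Each stage receives a set on which the residual
is known to be small, queries only points of this set, and produces the set for
the next stage.

In Sections~\ref{s:search} and \ref{s:stage}, $G=(G_1,G_2)\colon\RR^2\to\RR^2$ is
firmly nonexpansive and has a zero $\overline x$. We write
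\[
S_a=\{x: \|Gx\|\leq a\},\qquad Q_0=[-1/2,1/2]^2,\qquad\kappa=112,
\]
and we assume that $S_{1/16}\subset Q_0$. An \emph{evaluation of accuracy $\epsilon$}
at $x$ returns a vector within $\epsilon$ of $Gx$, and its \emph{cost} is
$\epsilon^{-2}$. The letter $C$ stands for absolute constants, and $3Q$ is the square
concentric with $Q$ whose side is three times as long.

\subsection{A search routine}\label{s:search}

\begin{lemma}\label{l:search}
Let $Q$ be a square of side $h\leq3$, and let $y\in\RR^2$, $Z\subset\RR^2$ and
$\epsilon\in\left]0,1/2\right]$. There is a routine which makes at most
$C\log^3(1/\epsilon)$ evaluations of accuracy $\epsilon$, all at points of $Z$ within
distance $6h$ of $Q$. It returns either nothing or one of these points, which then
lies in $S_{\kappa\epsilon}$. It returns a point whenever
$Q\cap S_\epsilon\neq\varnothing$ and
\begin{equation}\label{e:acc}
\big\{p:\dist(p,Q)\leq6h,\ \|Gp\|\leq\kappa(\epsilon+\|Gy\|)\big\}\subset Z .
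\end{equation}
\end{lemma}
\begin{proof}
The routine stops and returns an evaluated point as soon as its measured value
has norm at most $111\epsilon$. Using dyadic annuli around $y$, cover $Q$ by
$C\log(1/\epsilon)$ discs with centers $o\in Q$ and radii $r_0\leq h$, each satisfying
$r_0\leq\epsilon$ or $r_0\leq\|o-y\|/100$. The discs are treated one after another, all in
the same way. In the analysis we assume \eqref{e:acc} and consider a disc
containing a point $x\in S_\epsilon$.

If $r_0\leq\epsilon$, evaluate at $o$, provided that $o\in Z$. Otherwise choose
orthonormal coordinates in which $o=0$ and $y=(D,D)$, so that $D\geq70r_0$. We
maintain a square $c+[-r,r]^2\subset[-r_0,r_0]^2$ containing $x$, starting from $c=0$ and
$r=r_0$. We describe below a test which selects a true statement among
\begin{equation}\label{e:alt}
x_1\leq c_1+r/2,\qquad x_1\geq c_1-r/2 .
\end{equation}
Applied to both coordinates, it replaces $r$ by $3r/4$. Once $r\leq\epsilon$, evaluate at
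$c$, provided that $c\in Z$. The final point lies in $S_{3\epsilon}$, hence in $Z$, and
is returned.

Let $\Sigma=\{c_1\}\times[c_2-5r,c_2+5r]$. Call $p\in\Sigma$ \emph{$a$-balanced} if
$G_2p\leq a$ unless $p$ is the lower end of $\Sigma$, and $G_2p\geq-a$ unless $p$ is
its upper end. If $p$ is $3\epsilon$-balanced, then
$(G_2p)(p_2-x_2)\leq30r\epsilon-4r|G_2p|$. Monotonicity gives
$\scal{Gp}{p-x}\geq-7r\epsilon$. Since $|c_1-x_1|\leq r$, it follows that
\begin{equation}\label{e:bal}
(G_1p)(c_1-x_1)\geq4r|G_2p|-37r\epsilon,\qquad|G_2p|\leq|G_1p|/4+10\epsilon .
\end{equation}
If in addition $\|Gp\|>110\epsilon$, then $|G_1p|>80\epsilon$. In this case the sign of
$G_1p$ is measured correctly. By \eqref{e:bal}, the first statement in \eqref{e:alt}
holds if $G_1p>0$, and the second holds if $G_1p<0$.

The test is as follows. Take a uniform grid on $\Sigma$ which contains the ends and has
$\lceil10r/\epsilon\rceil$ intervals, and let $F$ be its intersection with $Z$. Apply
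Lemma~\ref{l:bis}(i) to $G_2$ on $F$, with $b=0$. If the measured value at a pivot
meets the conditions for being $2\epsilon$-balanced, this pivot is $3\epsilon$-balanced.
Then either the routine has stopped, or we decide by the sign of $G_1p$. If there is
no such pivot, we select the second statement in \eqref{e:alt}.

To justify the last rule, suppose that $x_1<c_1-r/2$. By continuity $\Sigma$ has a
$0$-balanced point, so the grid has an $\epsilon$-balanced point $p$. Either
$\|Gp\|\leq110\epsilon$ or $G_1p>0$. Both coordinates of $y-p$ lie in $[0.9D,1.1D]$. In
the second case, $\scal{Gp}{y-p}\leq\scal{Gy}{y-p}$ and \eqref{e:bal} therefore give
\[
0.9\,G_1p-1.1\,(G_1p/4+10\epsilon)\leq1.6\,\|Gy\| .
\]
In both cases $\|Gp\|\leq4\|Gy\|+110\epsilon$, so $p\in F$ by \eqref{e:acc}. Since $G_2$ is
nondecreasing along $\Sigma$, the pivot of the part of $F$ containing $p$ is
$\epsilon$-balanced too, and it passes the test.
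\end{proof}

\subsection{One stage in the plane}\label{s:stage}
Stages are indexed by $k\in\{4,8,12,\dots\}$. In stage $k$ we write
\[
\eta=16^{-k},\qquad\nu=8^{-k},\qquad h_j=4^{-j},\qquad
\nu_j=\min\{2^j\eta,\nu\}\qquad(0\leq j\leq3k/2).
\]
Thus $\nu_j=\nu$ for $j\geq k$, and $h_{3k/2}=\nu$. The points which must be retained
are those of
\[
Y_k=\Big\{x\in S_{8^{-k}}:\ \sup_{a>0}a^2\dist(x,S_a)\leq256^{-k}\Big\}.
\]
A square of \emph{generation} $j$ is one of the squares of side $h_j$ in the regular
subdivision of $Q_0$.

\begin{algorithm}\label{a:stage}
The input is a set $Z\supset Y_{k-4}$ and a point $y\in S_\eta$. Initially only $Q_0$
is active. For $j=0,\dots,3k/2$, carry out each of the following steps for all
remaining active squares $Q$ of generation $j$, with evaluations of accuracy $\nu_j$.
\begin{enumerate}
\item[1.] Apply Lemma~\ref{l:search} to $(3Q,y,Z,\nu_j)$. If nothing is returned,
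discard $Q$. Otherwise record the returned point $w_Q$, the \emph{witness} of $Q$.
It lies in $S_{\kappa\nu_j}$, within $24h_j$ of the center of $Q$.
\item[2.] Keep the whole of $Q$ if $j=3k/2$, or if the four vertices of $3Q$ lie in $Z$
and their measured values have norm at most $5\kappa\nu_j$. The squares that remain
are called \emph{boundary squares}.
\item[3.] Call a boundary square $Q$ \emph{flat} if $j\geq k$ and there is a unit vector
$u$ such that
\begin{equation}\label{e:flat}
(\forall x\in3Q)\quad|\scal{G'x}u|\leq\frac\nu{h_j}\big(\nu+\|G'x\|\big)
\end{equation}
for every monotone $G'\colon\RR^2\to\RR^2$ satisfying $\|G'w\|\leq\kappa\nu_i$ at each
witness $w$ of each generation $i\leq j$. This property depends only on the recorded data.

If $Q$ is flat, let $c$ be its center, and let $v\perp u$ be a unit vector. Let $F$
be the intersection of $Z$ with the grid of mesh $\nu$ on $c+[-h_j,h_j]v$. Apply
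Lemma~\ref{l:bis}(ii) to $\scal{G\cdot}v$ with $a=5\nu$, obtaining $F'$. Keep the
points of $Q$ whose projection onto $c+\RR v$ is within $\nu$ of $F'$.
\item[4.] Split each boundary square that is not flat into $16$ active squares.
\end{enumerate}
The output consists of the union $Z'$ of the kept sets and of the point $y'$
returned by Lemma~\ref{l:search} for $(Q_0,y,Z,16^{-k-4}/\kappa)$.
\end{algorithm}

All evaluations take place in $Z$. We first check that the output is a valid input
for stage $k+4$.

\begin{lemma}\label{l:corr}
In Algorithm~\ref{a:stage} the following hold.
\begin{enumerate}
\item If $p\in S_{5\kappa\nu_j}$ is within $24h_j$ of the center of an active square
of generation $j$, then $p\in Z$.
\item $Y_k\subset Z'\subset S_{16\kappa\nu}$, and $y'$ exists and lies in $S_{16^{-k-4}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): If $a\geq5\kappa\nu_j$, then $\dist(p,S_a)=0$. Otherwise let $i\leq j$ be the least
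index with $a<5\kappa\nu_i$. Then $\dist(p,S_a)\leq124h_i$, as is seen by using
$\overline x$ if $i=0$, and the witness of the ancestor of generation $i-1$ if $i\geq1$.
Since $\nu_i^2h_i\leq\eta^2$, we get
$a^2\dist(p,S_a)\leq3100\kappa^2\eta^2\leq256^4\eta^2$. Also $5\kappa\leq8^4$. Hence
$p\in Y_{k-4}\subset Z$.

(ii): By (i) and $\|Gy\|\leq\eta$, condition \eqref{e:acc} holds in every call of
Lemma~\ref{l:search}. This gives the assertion on $y'$. If an active square $Q$ of
generation $j$ meets $Y_k$, then $3Q$ meets $S_{\nu_j}$, so $Q$ is not discarded.

Let $Q$ be kept in Step~2, and let $x\in Q$. If $j=3k/2$, then
$\|Gx\|\leq\|Gw_Q\|+25\nu$. Otherwise let $z$ be a vertex of $3Q$ such that the
coordinates of $z-x$ have the signs of those of $Gx$. Then
\[
h_j\|Gx\|\leq\scal{Gx}{z-x}\leq\scal{Gz}{z-x}\leq3h_j(5\kappa+1)\nu_j .
\]
In both cases $x\in S_{16\kappa\nu}$.

Finally let $Q$ be flat, let $x\in Q$, and let $x'$ be its projection onto $c+\RR v$.
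Firm nonexpansiveness and \eqref{e:flat}, with $G'=G$, give
\begin{equation}\label{e:along}
\|Gx-Gx'\|^2\leq\nu\big(2\nu+\|Gx\|+\|Gx'\|\big).
\end{equation}
If $x\in S_\nu$, then $x'\in S_{4\nu}$. The nearest grid point lies in $S_{5\nu}$, hence in
$Z$ and in $F'$, so $x$ is kept. Conversely, since $\nu/h_j\leq1/4$, each $p\in F'$
satisfies $\|Gp\|\leq8\nu+(\nu+\|Gp\|)/4$, that is, $\|Gp\|\leq11\nu$. If $x$ is kept,
then $x'\in S_{12\nu}$, and $x\in S_{18\nu}$ by \eqref{e:along}.
\end{proof}

The next lemma is the source of the exponent $3/8$. There may be of the order of
$8^k$ small squares along a level curve of $\|G\|$, but the coarse witnesses certify
that almost all of them are flat.

\begin{lemma}\label{l:count}
In Algorithm~\ref{a:stage} the following hold.
\begin{enumerate}
\item There are at most $C4^g$ boundary squares of generation $g$.
\item If $g\geq k$, at most $Ck4^k$ of them are not flat.
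\item The total cost is at most $Ck^5256^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Write $h=h_g$ and $b=\kappa\nu_g$. If $Q$ is a boundary square, then
$\|Gw_Q\|\leq b$, and, by Step~2 and Lemma~\ref{l:corr}(i), $\|Gz\|>4b$ at some vertex $z$
of $3Q$. On the segment from $w_Q$ to $z$, let $a$ be the first point at which $Ga$
lies on the boundary of $[-2b,2b]^2$. Sort the squares into four classes according
to the side that is reached. After a rotation it suffices to treat the class in which
$G_2a=2b$. Between $w_Q$ and $a$ there is then a point $a'$ with $G_2a'=b$.

Let $Q_i$ be the squares of this class, $(s_i,t_i)$ their centers, and $a_i,a_i'$ the
above points. Put $\alpha_i=G_1a_i/b$ and $\alpha_i'=G_1a_i'/b$, which lie in $[-2,2]$.
The points $a_i,a'_i$ are within $24h$ of $(s_i,t_i)$. Monotonicity at $a_i$ and $a_l'$
therefore gives
\begin{equation}\label{e:slope}
(\forall i,l)\quad t_l-t_i\leq(\alpha_l'-\alpha_i)(s_l-s_i)+200h .
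\end{equation}
In particular each column contains at most $201$ squares of the class, which proves (i).

(ii): The class splits into at most $C$ families in which the abscissae of the centers
are at least $400h$ apart. Consider one family $Q_1,\dots,Q_N$, with
$s_1<\dots<s_N$, and note that $N\leq1/h$. Since $G_2a_i$ and $G_2a_i'$ do not depend
on $i$, monotonicity shows that $(\alpha_i)$ and $(\alpha_i')$ are nondecreasing. Put
$\mu_i=\alpha_i'-\alpha_i$ and $\omega_i=\alpha_i+\alpha_i'$, and set $\omega_i=-5$ for $i<1$
and $\omega_i=5$ for $i>N$. For $0\leq j\leq k$ define the integers $m_j=2^{-j}/h$ and
\[
\Omega_{ij}=\omega_{i+m_j}-\omega_{i-m_j},\qquad
\tau_i=\sum_{j=0}^k\nu_j\big(\Omega_{ij}+2^{-j}\big).
\]
Since $\sum_{i=1}^N\Omega_{ij}\leq20m_j$ and $\nu_j2^{-j}=\eta$, we have
\begin{equation}\label{e:tau}
\sum_{i=1}^N\tau_i\leq21(k+1)\eta/h .
\end{equation}
We claim that, for every $G'$ as in Step~3 and every $x\in3Q_i$,
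\begin{equation}\label{e:claim}
|\scal{G'x}{(1,\mu_i)}|\leq C\tau_i\big(1+\|G'x\|/\nu\big).
\end{equation}

If $i+m_k>N$ or $i-m_k<1$, then $\tau_i\geq\nu$ and \eqref{e:claim} is trivial. Otherwise
let $j_0$ be the least $j$ with $i+m_j\leq N$. Then $j_0\geq1$ and $\Omega_{i,j_0-1}\geq1$.
Put $z_{k+1}=x$. For $j_0\leq j\leq k$, let $z_j$ be the witness of the square of
generation $j$ that contains $Q_{i+m_j}$.

The vector $z_j-z_{j+1}$ is within $50\cdot4^{-j}$ of a difference
$(\Delta s,\Delta t)$ of two centers, whose indices lie in $[i,i+m_j]$ and differ by at
least $m_j/2$. Thus $\Delta s\geq200\cdot2^{-j}$. Applying \eqref{e:slope} to these two
indices in both orders gives $|\Delta t-\mu_i\Delta s|\leq\Omega_{ij}\Delta s+200h$.
Since $h\leq4^{-j}$, it follows that $z_j-z_{j+1}$ is a positive multiple of a vector
$(1,\lambda_j)$ with $|\lambda_j-\mu_i|\leq3(\Omega_{ij}+2^{-j})$. By monotonicity of $G'$,
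\[
\scal{G'z_{j+1}-G'z_j}{(1,\mu_i)}\leq
3\big(\|G'z_{j+1}\|+\|G'z_j\|\big)\big(\Omega_{ij}+2^{-j}\big).
\]
We sum over $j_0\leq j\leq k$, using $\|G'z_j\|\leq\kappa\nu_j$ and
\[
\scal{G'z_{j_0}}{(1,\mu_i)}\leq5\kappa\nu_{j_0}\leq10\kappa\nu_{j_0-1}\Omega_{i,j_0-1}.
\]
This bounds $\scal{G'x}{(1,\mu_i)}$ from above as required. The squares $Q_{i-m_j}$ give the
bound from below in the same way, and \eqref{e:claim} is proved.

Consequently $Q_i$ is flat unless $C\tau_i>\nu^2/h$. By \eqref{e:tau}, the number of
exceptions is at most $Ck\eta/\nu^2=Ck4^k$.

(iii): By (i) and (ii), generation $j$ has at most $Ck\nu_j^2/\eta^2$ active squares.
Each costs at most $Ck^3/\nu_j^2$, and there are $3k/2+1$ generations. The search for
$y'$ costs at most $Ck^3/\eta^2$.
\end{proof}

\subsection{The stochastic procedures}\label{s:runs}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
By Theorem~\ref{t:in}, it remains to treat $d\leq2$.

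For $d=1$ we use a simpler stage $k$, with $Q_0=[-1/2,1/2]$ and $\nu=16^{-k}$. Given
$Z\supset S_{2\nu}$, let $F$ be the intersection of $Z$ with the grid of mesh $\nu$ on
$Q_0$. Apply Lemma~\ref{l:bis}(ii) to $G$ with $\epsilon=\nu$ and $a=2\nu$, and output
$Z'=F'+[-\nu,\nu]$. Then $S_\nu\subset Z'\subset S_{6\nu}$, and the cost is at most
$Ck256^k$. In both dimensions $\nu=256^{-k\rho_d}$.

The procedure consists of runs $m=1,2,\dots$. Run $m$ works with the firmly
nonexpansive operator
\[
Gx=\frac12\Big(\frac{R(16mx)}{32m}+x-P_{\mathbb B/8}x\Big).
\]
Suppose that $m\geq\dist(0,\mathcal P)$, and take $\overline x\in\mathbb B/16$ with
$16m\overline x\in\mathcal P$. Then $G\overline x=0$, and monotonicity of $R$ gives
\[
2\scal{Gx}{x-\overline x}\geq\scal{x-P_{\mathbb B/8}x}{x-\overline x}
\geq\tfrac13\|x-P_{\mathbb B/8}x\|\,\|x-\overline x\| .
\]
Hence $\|x-P_{\mathbb B/8}x\|\leq6\|Gx\|$, and therefore
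\begin{equation}\label{e:GR}
S_{1/16}\subset Q_0,\qquad\|R(16mx)\|\leq256m\|Gx\| .
\end{equation}

Suppose that the $i$th evaluation of a run is requested at $x$ with accuracy $\epsilon$. We
estimate $B(16mx)$ by Lemma~\ref{l:mom}, with $\lceil2\log_2(i+2)\rceil$ blocks of size
$\lceil\gamma^2\epsilon^{-2}\rceil$. Except with conditional probability $(i+2)^{-2}$, the
resulting errors in $R$ and $G$ are at most $12\sigma\epsilon$ and $\sigma\epsilon/m$,
respectively. We call the exceptional event a failure.

A run performs the stages $k=4,8,\dots$, each with the output of the preceding one.
The first stage has $Z=\RR^d$. If $d=2$, its point $y$ is obtained from
Lemma~\ref{l:search} applied to $(Q_0,0,\RR^2,16^{-4}/\kappa)$. Suppose that
$m\geq\max\{\sigma,\dist(0,\mathcal P)\}$ and that no failure occurs. Then
Lemmas~\ref{l:corr} and \ref{l:count}, or their analogues above for $d=1$, together with
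\eqref{e:GR} show the following, with absolute constants.
\begin{enumerate}
\item[(a)] All the points $y$ are found, and all the sets $Z'$ are nonempty.
\item[(b)] Every stage respects its cost bound.
\item[(c)] In every stage $k\geq8$, all measured values of $R$ have norm at most $Cm\nu$.
\end{enumerate}
These properties are observable. As soon as one is violated, the run is abandoned and
the next run begins.

We have $\sum_{i\geq1}(i+2)^{-2}<1/2$. Hence, conditionally on being started, a run with
$m\geq\max\{\sigma,\dist(0,\mathcal P)\}$ is abandoned with probability at most $1/2$. So
a.s.\ some run, possibly with a smaller index, is never abandoned. By the
Borel--Cantelli lemma it has a.s.\ finitely many failures. All accuracies in stage $k$
are at most $\nu$. Thus (c) shows that $\|Rq_n\|=O(256^{-k\rho_d})$ when the $n$th query
belongs to stage $k$ of this run. By (b), the estimates up to stage $k$ use $O(k)$
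blocks each, so that $n=O(k^2256^k)$ if $d=1$ and $n=O(k^6256^k)$ if $d=2$. This gives
$\|Rq_n\|=O(n^{-1/2}\log n)$ and $\|Rq_n\|=O(n^{-3/8}\log^{9/4}n)$, respectively.
\end{proof}

\section{Lower bounds}\label{s:low}
In this section $A=0$, so that $R=\gamma B$. After a rescaling we may assume that
$\beta=1$. We write $\PP_B$ for the law of the seed and the answers when the errors are
independent Gaussian vectors.

\subsection{Two auxiliary results}
We first make the constant in the rate uniform over a rich family. Let $\mathcal D$ be
the set of $2$-Lipschitz gradients of convex functions on $\RR^d$ which have a zero in
$2\mathbb B$.

\begin{lemma}\label{l:baire}
Let $d<\infty$ and $p\in\left]0,1\right[$. Suppose that, with standard Gaussian errors, a
procedure achieves $\|Bq_n\|=O(n^{-\rho})$ a.s.\ whenever $B$ is a nonexpansive gradient of
a convex function and has a zero. Then there are a procedure, numbers $m,\sigma>0$, and
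a continuous monotone operator $W$ vanishing on $2\mathbb B$ such that, with errors
$\mathcal N(0,\sigma^2\Id)$,
\begin{equation}\label{e:unif}
(\forall B\in W+\mathcal D)\quad
\PP_B\big(\|Bq_n\|\leq mn^{-\rho}\text{ for all }n\big)\geq1-p .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal X$ be the set of nonexpansive gradients of convex functions having a zero
in $\mathbb B$. It is compact and metrizable for locally uniform convergence. For
$m\in\NN$, let $\mathcal X_m$ consist of those $B\in\mathcal X$ for which the given procedure
satisfies the inequality in \eqref{e:unif}. By assumption $\mathcal X=\bigcup_m\mathcal X_m$.

The density of the first $N$ answers, given the seed, is pointwise continuous in $B$,
hence continuous in $L^1$ by Scheff\'e's lemma. The indicator of the event
$\{\|Bq_n\|\leq mn^{-\rho}\text{ for }n\leq N\}$ is upper semicontinuous in $B$. So is,
therefore, its probability, and so is the infimum over $N$. Thus $\mathcal X_m$ is closed.
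By Baire's theorem some $\mathcal X_m$ has an interior point $\nabla f$. After a small
translation, we may assume that it has a zero $\overline x$ with $\|\overline x\|<1$.

For $r>0$ put $f_r(x)=\min_{\|y-x\|\leq2r}f(y)$. Its conjugate $f^*+2r\|\cdot\|$ is
$1$-strongly convex, so $\nabla f_r$ is nonexpansive. Moreover $\nabla f_r(x)=\nabla f(y)$ at a
minimizer $y$. Hence $\|\nabla f_r-\nabla f\|\leq2r$ everywhere, and $\nabla f_r=0$ on
$\overline x+2r\mathbb B$. Every $D\in\mathcal D$ satisfies $\|Dx\|\leq2\|x\|+4$. Therefore, for
sufficiently small $r,\lambda>0$, the set $\mathcal X_m$ contains all the operators
\[
x\mapsto(1-2\lambda)\nabla f_r(x)+\lambda r\,D\big((x-\overline x)/r\big),\qquad D\in\mathcal D .
\]
It remains to take $(x-\overline x)/r$ as the new variable and to divide the answers by $\lambda r$.
\end{proof}

The next lemma constructs the hidden walls. For a unit vector $e$, write
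$t(x)=\scal xe$ and $s(x)=\|x-t(x)e\|$.

\begin{lemma}\label{l:wall}
Let $H>0$, $\theta\in[0,1]$ and $u\in\RR$. Put
\begin{gather*}
\Delta=\{\lambda e+v:\ 0\leq\lambda\leq H,\ v\perp e,\ \|v\|\leq\theta(H-\lambda)\},\\
g(x)=P_\Delta\big(x-(1-u)e\big),\qquad\zeta(x)=t(x)-1+u-\theta s(x).
\end{gather*}
Then $\scal{g}e\geq\min\{H,\zeta\}$, $\|g\|\leq H$, and
$\|g\|\leq\min\{H,\zeta_+\}+2\theta H$.
\end{lemma}
\begin{proof}
The number $\scal{g(x)}e$ minimizes over $\lambda\in[0,H]$ the function
\[
\tfrac12\big(\lambda-t(x)+1-u\big)^2+\tfrac12\big(s(x)-\theta(H-\lambda)\big)_+^2 ,
\]
whose derivative lies between $\lambda-\zeta(x)-\theta^2H$ and $\lambda-\zeta(x)$. Hence
$\min\{H,\zeta\}\leq\scal ge\leq\min\{H,\zeta_++\theta^2H\}$. Finally
$\Delta\subset H\mathbb B$, and the component of $g$ orthogonal to $e$ has norm at most $\theta H$.
\end{proof}

\subsection{Optimality of the exponents}

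\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Let $d=1$. Take $Bx=x-a$, with $a$ and the errors independent and standard Gaussian.
Given $\FF_n$, the variable $a$ is Gaussian with variance $1/n$. Hence
$\PP(|Bq_n|\leq mn^{-\rho})\leq mn^{1/2-\rho}\to0$ for every $m$, and the assertion holds for
almost every $a$. If $d>3$, we use functions and errors that depend on three
coordinates only, and project the query points. So let $d\in\{2,3\}$. We may assume that
$\rho_d<\rho<1/2$, and we suppose that the assertion is false.

\emph{Step 1: parameters.} Put $\alpha=\rho-\rho_d$. If $d=3$, let $K=0$. If $d=2$, choose an
integer $K$ with $(1+\alpha)^K>16$. Apply Lemma~\ref{l:baire} with $p=1/(K+3)$. Write
$\delta_n=mn^{-\rho}$, and fix $n_0$ with $\delta_{n_0}\leq1/2$. From now on $C$ may depend on
$\rho$, $m$ and $\sigma$.

Let $L>0$ be small, and let $\tau>0$ be small in terms of $L$. We shall let $\tau\to0$ first
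and $L\to0$ afterwards. Fix $b\in\left]1/\rho,3\right[$, and put
$\varepsilon_n=\delta_n+\tau$ and $n_1=\lceil\tau^{-b}\rceil$. Then
\begin{equation}\label{e:n1}
\delta_{n_1}/\tau\to0\quad\text{and}\quad n_1\tau^3\to0\qquad(\tau\to0).
\end{equation}
For $0\leq k\leq K$ define
\[
N_k=L^{-(1+\alpha)^k},\qquad H_k=4mN_k^{-\rho},\qquad
\theta_k=\begin{cases}N_k^{-1/8}&\text{if }k<K,\\0&\text{if }k=K,\end{cases}
\]
and set $N_{K+1}=n_1+1$. The interval $\left[N_k,N_{k+1}\right[$ is called \emph{window} $k$.
In it $2\varepsilon_n\leq H_k$.

Let $e$ be a unit vector and let $\ell\in[L,2L]$. Put $u_k=\ell^2/4+\theta_k\ell$, so that
$u_k\leq3L$. Let $g_k$ and $\zeta_k$ be given by Lemma~\ref{l:wall} for $(H_k,\theta_k,u_k)$.
We compare the operators
\[
B_e=W+\Id-P_{\mathbb B}-\tau e\qquad\text{and}\qquad B_e+g_k .
\]
All of them belong to $W+\mathcal D$. Indeed, on the segment $[1-u_k,1+\tau]e$ their values
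are multiples of $e$, and they have a zero there by the intermediate value theorem.

\emph{Step 2: the procedure must cross a wall.} Call a time $n\geq n_0$ \emph{regular} if
$\|B_eq_n\|\leq\delta_n$. Since $\scal{Wx}x\geq0$, we then have
$\|q_n\|\leq1+\varepsilon_n\leq2$. For every $x$ with $\|x\|\leq1+\varepsilon_n$ we have
$s(x)^2\leq4(1+\varepsilon_n-t(x))$, and hence
\begin{equation}\label{e:geom}
\zeta_k(x)\leq u_k+\varepsilon_n-\theta_ks(x)-s(x)^2/4 .
\end{equation}
Call a regular time $n$ \emph{$k$-critical} if $\zeta_k(q_n)\geq2\varepsilon_n$. In this case
\eqref{e:geom} gives $\varepsilon_n\leq3L$ and $s(q_n)\leq\ell$. The first inequality forces
$n\geq N_0$, because $mL^\rho>3L$. The second, together with
\[
\zeta_k(x)=t(x)-1+\ell^2/4+\theta_k\big(\ell-s(x)\big),
\]
shows that a $k$-critical time is $k'$-critical for every $k'\leq k$.

If $n_1$ is regular, then $\|q_{n_1}-P_{\mathbb B}q_{n_1}-\tau e\|\leq\delta_{n_1}$. By
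\eqref{e:n1}, this forces $\|q_{n_1}-e\|\to0$ uniformly as $\tau\to0$, so $n_1$ is $K$-critical.

Let $n^*$ be the first time which is critical for the index of its own window. Let
$\mathcal E_k$ be the event that $n^*$ lies in window $k$ and that all times in $[n_0,n^*]$ are
regular. By \eqref{e:unif} and the preceding paragraph,
\begin{equation}\label{e:must}
\sum_{k=0}^K\PP_{B_e}(\mathcal E_k)\geq1-p .
\end{equation}
On $\mathcal E_k$, no time before $n^*$ is $k$-critical. Moreover $Wq_{n^*}=0$ and
$t(q_{n^*})>0$, so Lemma~\ref{l:wall} gives
$\scal{(B_e+g_k)q_{n^*}}e\geq2\varepsilon_{n^*}-\tau>\delta_{n^*}$. By \eqref{e:unif},
\begin{equation}\label{e:mustnot}
\PP_{B_e+g_k}(\mathcal E_k)\leq p .
\end{equation}

\emph{Step 3: change of measure.} Fix $k$. Let $\chi_n=1$ if $n<n_0$, or if $n$ is regular and
not $k$-critical, and let $\chi_n=0$ otherwise. Consider the law under which $r_n$ has
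conditional mean $B_eq_n+\chi_ng_k(q_n)$. It gives $\mathcal E_k$ the same probability as
$\PP_{B_e+g_k}$ does. Indeed, $\mathcal E_k\cap\{n^*=n\}\in\FF_n$, and on this event the two
densities of $(r_1,\dots,r_{n-1})$ agree. Lemma~\ref{l:kl}, \eqref{e:must} and
\eqref{e:mustnot} now yield
\begin{equation}\label{e:key}
\frac1{K+3}\leq\frac1{2\sigma}\sum_{k=0}^K\sqrt{I_k},\qquad
I_k=\E_{B_e}\sum_{n<N_{k+1}}\chi_n\|g_k(q_n)\|^2 .
\end{equation}
Let $\Gamma_{k,n}=\{x:\|x\|\leq1+\varepsilon_n,\ 0<\zeta_k(x)<2\varepsilon_n\}$ and
$\pi_{k,n}=\PP_{B_e}(q_n\in\Gamma_{k,n})$. By Lemma~\ref{l:wall},
\begin{equation}\label{e:info}
I_k\leq n_0H_k^2+8N_{k+1}\theta_k^2H_k^2
+2\sum_{n_0\leq n<N_{k+1}}\min\{H_k,2\varepsilon_n\}^2\pi_{k,n}.
\end{equation}

\emph{Step 4: averaging.} Take $e$ and $\ell$ independent and uniformly distributed, and
denote the corresponding average by a bar. Put $U=2L(L+\theta_k)$, so that $u_k\leq U$. Fix a
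point $x$. For fixed $e$, the derivative of $\zeta_k(x)$ with respect to $\ell$ is at least
$U/(4L)$. Hence $x\in\Gamma_{k,n}$ with probability at most $\min\{1,8\varepsilon_n/U\}$ over
$\ell$. As $\PP_{B_e}$ does not depend on $\ell$,
\begin{equation}\label{e:pi1}
\overline\pi_{k,n}\leq4\varepsilon_n/L^2 .
\end{equation}
Furthermore, $x\in\Gamma_{k,n}$ implies $t(x)\geq1/2$ and, by \eqref{e:geom},
$s(x)^2/4+\theta_ks(x)\leq U+\varepsilon_n$. The set of such directions $e$ has measure at most
$C(U+\varepsilon_n)$ if $d=3$, and at most $C(U+\varepsilon_n)/\theta_k$ if $d=2$ and $k<K$. The
probability over $(e,\ell)$ that $x\in\Gamma_{k,n}$ is thus at most $C\varepsilon_n$ and
$C\varepsilon_n/\theta_k$, respectively. By Lemma~\ref{l:kl}, the law of $q_n$ under $\PP_{B_e}$ is
within $\tau\sqrt n/(2\sigma)$, in total variation, of its law under
$\PP_{W+\Id-P_{\mathbb B}}$, which does not depend on $(e,\ell)$. Together with
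\eqref{e:pi1}, this shows that, for fixed $n$,
\[
\limsup_{\tau\to0}\overline\pi_{k,n}\leq C\Theta_k\delta_n,\qquad
\Theta_k=\begin{cases}1&\text{if }d=3,\\ N_k^{1/8}&\text{if }d=2,\ k<K,\\
L^{-2}&\text{if }d=2,\ k=K.\end{cases}
\]
By \eqref{e:pi1}, the averaged terms of the sum in \eqref{e:info} are at most
$C(\delta_n^3+\tau^3)/L^2$. Since $\sum\delta_n^3<+\infty$ and $n_1\tau^3\to0$, we may take the
upper limit term by term. Using
$\sum_n\min\{H_k,2\delta_n\}^2\delta_n\leq CN_k^{1-3\rho}$, we arrive at
\begin{equation}\label{e:final}
\limsup_{\tau\to0}\overline I_k\leq n_0H_k^2+C\Theta_kN_k^{1-3\rho}+
\begin{cases}CN_k^{3/4+\alpha-2\rho}&\text{if }k<K,\\0&\text{if }k=K.\end{cases}
\end{equation}

If $d=3$, the second term is $CN_0^{-3\alpha}$. If $d=2$ and $k<K$, the second and third
terms are $CN_k^{-3\alpha}$ and $CN_k^{-\alpha}$. If $d=2$ and $k=K$, the second term is at most
$CL^{-2}N_K^{-1/8}$, which tends to zero with $L$ by the choice of $K$. In all cases the
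right-hand side of \eqref{e:final} tends to zero as $L\to0$. By Jensen's inequality,
this contradicts \eqref{e:key}.
\end{proof}

\section{Applications to Lipschitzian operators and composite inclusions}\label{s:app}
Cocoercivity can be dropped without changing the exponents. This covers smooth
convex-concave saddle point problems and smooth monotone games.

\begin{corollary}\label{c:lip}
In Problem~\ref{prob}, assume instead that $B$ is monotone and $\mu$-Lipschitz, with
$\mu>0$ known and $0<\gamma\leq1/(2\mu)$, and keep the residual \eqref{e:R}. Then both
assertions of Theorem~\ref{t:main} hold. Moreover, for every $d$ there is a procedure such
that a.s.\ $(q_n)$ converges strongly to a point of $\mathcal P$ and
$\|Rq_n\|=O(n^{-1/3}\log^3n)$.
\end{corollary}
\begin{proof}
The lower bounds are inherited from the case $\beta=1/\mu$. For the upper bounds, we
apply our procedures to the nonexpansive operator $\widetilde T=J_{\gamma(A+B)}$ and to
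$\widetilde R=\Id-\widetilde T$.

The point $\widetilde Tx$ is the fixed point of the $1/2$-contraction
$z\mapsto J_{\gamma A}(x-\gamma Bz)$. Iterate this map from $z_0=x$, with estimates of
$\gamma Bz_i$ whose errors are at most $a$. Then
\[
\|z_i-\widetilde Tx\|\leq2^{-i}\|\widetilde Rx\|+2a .
\]
Since $\|Rx\|\leq\frac32\|\widetilde Rx\|$ and $R$ is $\frac52$-Lipschitz, the new query points satisfy
\begin{equation}\label{e:inner}
\|z_i-x\|\leq2\big(\|\widetilde Rx\|+a\big),\qquad\|Rz_i\|\leq7\big(\|\widetilde Rx\|+a\big).
\end{equation}

In Algorithm~\ref{a:in}, let $x_{k+1}$ be the result of $m_k$ such steps from $w_k$, each
estimate being made with $(m_k,b_k)$. Their largest error $a_k$ satisfies $ka_k\to0$ a.s.
For $p\in\mathcal P$,
\[
\|x_{k+1}-p\|\leq\big(1+2(k+2)^{-2}\big)\|w_k-p\|+2a_k .
\]
By \eqref{e:mann} and induction, $\|x_k-p\|$ is at most
$\big(\|x_0-p\|+2\sup_j(j+1)a_j\big)\prod_{j<k}(1+2(j+2)^{-2})$. Hence $(w_k)$ is bounded and
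$k\|x_{k+1}-\widetilde Tw_k\|\to0$. The proof of Theorem~\ref{t:in} applies, now with
$n=O(k^3\log^3k)$, and \eqref{e:inner} transfers its conclusions to all query points.

In Section~\ref{s:runs}, all evaluations of $G$ take place in $25\mathbb B$. For accuracy
$\epsilon$, use $\lceil\log_2(32/\epsilon)\rceil$ steps with the same block size as before,
numbering the estimates of a run consecutively. In the absence of failures, the error in
$G$ is $O(\epsilon)$ in each run, and it is at most $\epsilon$ if
$m\geq\max\{\sigma,\dist(0,\mathcal P)\}$. The proof is otherwise unchanged, except that the
number of samples up to stage $k$ is multiplied by $O(k)$. By \eqref{e:inner}, the
resulting rates are $O(n^{-1/2}\log^{3/2}n)$ and $O(n^{-3/8}\log^{21/8}n)$.
\end{proof}

\begin{example}
Let $\mathcal K$ and $\mathcal G$ be separable real Hilbert spaces, let
$L\colon\mathcal K\to\mathcal G$ be bounded and linear, and let $z\in\mathcal K$ and
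$r\in\mathcal G$. Let $M$ be maximally monotone on $\mathcal K$, and let $N$ and $D$ be maximally
monotone on $\mathcal G$. Suppose that $C\colon\mathcal K\to\mathcal K$ and
$D^{-1}\colon\mathcal G\to\mathcal G$ are monotone and Lipschitz continuous with known
constants, and that they are sampled as in \eqref{e:oracle}. Assume that
\[
z\in Mx+L^*\big((N^{-1}+D^{-1})^{-1}(Lx-r)\big)+Cx
\]
has a solution. When $\mathcal K$ and $\mathcal G$ are direct sums, this includes the coupled
systems with parallel sums of \cite[Problem~4.1]{RVV}. Following \cite{CP12}, put
\[
A(x,v)=(Mx-z)\times(N^{-1}v+r),\qquad B(x,v)=(Cx+L^*v,\ D^{-1}v-Lx).
\]
The zeros of $A+B$ are the Kuhn--Tucker pairs, and Corollary~\ref{c:lip} applies. We obtain
a splitting method whose query points converge a.s.\ strongly to such a pair, with
residual $O(n^{-1/3}\log^3n)$, without any demiregularity assumption.
\end{example}

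\end{document}
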